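# The Exact Global Delay Margin of Directly Coupled Unicycles under Constant Link Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a direct coupling, each vehicle of a formation feeds the delayed tracking errors of its neighbors into a gain-scheduled unicycle tracking law. On regular undirected graphs, the linearization about a straight reference is known to tolerate every uniform delay if the coupling gain $c$ is small. This paper determines the delay margin of the nonlinear, unsaturated loop on every fixed weighted digraph, for a damping ratio of at least $1/2$. Global asymptotic stability is required for all references with speed bounded away from zero, bounded turn rate and scheduled gain at most $\bar k$. If every cycle of the graph has the same weight in both directions, the margin for constant, link-dependent delays is exactly $1/(c\bar k\beta)$, where $\beta$ is the largest spectral radius of a bipartite subgraph. Time-varying delays reduce it by at most a quarter, and not at all on bipartite graphs. If some cycle violates this condition, then for every $c>0$ there are references and initial poses for which the errors diverge exponentially without any delay. Thus only acyclic graphs tolerate all bounded delays. The divergent solutions constructed here start from large errors with nearly reversed headings.

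## I. INTRODUCTION

A simple way to hold automated guided vehicles (AGVs) in formation is to let each tracking controller react to the errors of the neighbors as well as to its own [2], [3]. Bi [1] compares this *direct coupling*, built on the gain-scheduled law of [4], [5], with a cascade that converges globally for all bounded delays on directed graphs. For the direct coupling, [1, Prop. 2] treats the linearization about a straight reference on an undirected $d$-regular graph. It is stable for every uniform delay exactly when $cd<2\psi(1+\psi)$, where $c$ is the coupling gain and $\psi$ the damping ratio. This suggests that a weak direct coupling might be as tolerant as the cascade. How much delay does it tolerate when the errors are not small and the route is not exactly straight?

Earlier results for nonholonomic vehicles give sufficient delay bounds [6], [7]. The energy method of proportional-plus-damping control [8]–[10] estimates the delayed terms link by link. Applied to the present loop on an undirected graph, it gives a bound inversely proportional to the largest degree. Exact margins are known for linear consensus protocols [11], [12]. On directed graphs, rotating solutions occur in cyclic pursuit, where unicycles spiral outward for some gain ratios [13], and in consensus on spheres [14]. Suitable gains nevertheless achieve rendezvous of unicycles on every rooted digraph [15].

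This paper treats the unsaturated direct coupling of [1] on fixed graphs with $\psi\ge1/2$, in the worst case over a class of references. The contributions are:

1. On reversible graphs, the global margin for constant, link-dependent delays is given exactly by a spectral maximum cut. The worst case delays the links of one cut and no others (Theorem 1, Proposition 2).
2. An inequality for the energy generated by delays replaces the degree by this cut value (Lemma 1). On large complete graphs, it improves the link-by-link bound by a factor approaching $2$ for constant delays and $3/2$ for time-varying delays.
3. On every irreversible graph and for every $c>0$, global stability fails without any delay (Proposition 3).

The divergence results rest on one mechanism: a large lateral error locks the heading opposite to that of the reference, and a slowly turning reference then pumps the position errors (Lemma 2). The lemmas are proved in the Appendix.

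*Notation:* The plane is identified with $\mathbb C$, with imaginary unit $\jmath$ and $\langle x,y\rangle=\operatorname{Re}(\bar xy)$. The Euclidean norm is $|\cdot|$, the $L_2$ norm $\|\cdot\|$ and the spectral radius $\rho(\cdot)$. Further, $\operatorname{sinc}x=\sin x/x$, and $u^\pm=\max\{\pm u,0\}$ entrywise.

## II. PROBLEM FORMULATION

Vehicle $i\in\{1,\dots,N\}$ obeys $\dot p_i=v_i\mathrm e^{\jmath\theta_i}$, $\dot\theta_i=\omega_i$. Its reference $(p_{ri},\theta_{ri})$ obeys the same equations with inputs $v_{ri},\omega_{ri}$. The errors are $e_i=p_{ri}-p_i$ and $\vartheta_i=\theta_{ri}-\theta_i\in\mathbb R$. With weights $a_{ij}\ge0$, the direct coupling of [1] is

$$
\begin{aligned}
s_i&=e_i+c\sum_ja_{ij}\bigl[e_i-e_j(t-\tau_{ij})\bigr],&\mu_i+\jmath\nu_i&=\mathrm e^{-\jmath\theta_i}s_i,\\
v_i&=v_{ri}\cos\vartheta_i+k_i\mu_i,&\omega_i&=\omega_{ri}+k_i\vartheta_i+bv_{ri}\operatorname{sinc}(\vartheta_i)\nu_i,
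\end{aligned}\tag{1}
$$

where $k_i=2\psi\sqrt{\omega_{ri}^2+bv_{ri}^2}$. The closed loop is

$$
\dot e_i=\mathrm e^{\jmath\theta_i}(-k_i\mu_i+\jmath v_{ri}\sin\vartheta_i),\qquad
\dot\vartheta_i=-k_i\vartheta_i-bv_{ri}\operatorname{sinc}(\vartheta_i)\nu_i. \tag{2}
$$

**Assumption 1.** $v_{ri}$ and $\omega_{ri}$ are piecewise continuous, with $v_{ri}\ge v_{\min}$, $|\omega_{ri}|\le\omega_{\max}$ and $k_i\le\bar k$. The constants satisfy $v_{\min},\omega_{\max}>0$ and $\bar k>2\psi\sqrt b\,v_{\min}$.

**Assumption 2.** $A=[a_{ij}]$ is constant with zero diagonal, $b,c>0$ and $\psi\ge1/2$.

**Assumption 3.** The delays $\tau_{ij}(t)\in[0,h]$ are measurable. The initial data are $\vartheta(0)$ and a continuous function $e$ on $[-h,0]$.

The bound $\bar k$ also limits the reference speed. The right-hand side of (2) is locally Lipschitz with linear growth, so solutions are unique and exist for all $t\ge0$.

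Let $E_0=\max_{[-h,0]}|e|+|\vartheta(0)|$. The loop is *globally asymptotically stable* (GAS) if all solutions tend to zero and $\sup_t(|e|+|\vartheta|)\to0$ as $E_0\to0$. The *global delay margin* $h_{\rm c}$ is the supremum of all $h$ for which the loop is GAS for all references of Assumption 1 and all constant delays in $[0,h]$. The margin $h_{\rm v}$ is defined likewise with all delays of Assumption 3. Both are zero if no such $h$ exists.

A *component* is a strongly connected component of the graph. The graph is *reversible* if each component carries numbers $\pi_i>0$ with $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$ in that component. By Kolmogorov's criterion [16], this means that the product of the weights along each cycle is the same in both directions. Undirected graphs and acyclic digraphs are reversible.

For a vertex set $S$, let $A_S$ keep the entries $a_{ij}$ with exactly one of $i,j$ in $S$ and be zero elsewhere. Define

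$$
\beta(A)=\max_S\rho(A_S). \tag{3}
$$

By block triangularity, $\beta(A)$ is the largest of its values on the components.

Let $d_i=\sum_ja_{ij}$ and $K=I+c(\operatorname{diag}(d_i)-A)$. When a component is fixed, vectors and matrices are restricted to it, but $d_i$ remains the full degree. The matrix $K$ is strictly diagonally dominant. On a reversible component, $\operatorname{diag}(\pi_i)K$ is therefore symmetric and positive definite.

## III. STABILITY ANALYSIS

### A. The Global Delay Margin

**Theorem 1.** Let Assumptions 1–3 hold.

(i) If the graph is acyclic, then $h_{\rm c}=h_{\rm v}=\infty$.

(ii) If it is reversible and contains a directed cycle (possibly of length two), then

$$
h_{\rm c}=\frac1{c\,\bar k\,\beta(A)},\qquad
\max\Bigl\{\frac34,\frac{\beta(A)}{\rho(A)}\Bigr\}\,h_{\rm c}\le h_{\rm v}\le h_{\rm c}. \tag{4}
$$

In particular, $h_{\rm v}=h_{\rm c}$ if the graph is also bipartite.

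(iii) If it is not reversible, then $h_{\rm c}=h_{\rm v}=0$, and for some references the loop is not GAS even without delays.

The theorem follows from Propositions 1–3 below. Note that $h_{\rm c}$ does not depend on $\omega_{\max}$, so restricting the routes to gentle curves does not increase it.

### B. Convergence Below the Margin

The energy that delays supply to the loop has the form

$$
J(u)=-\sum_{i,j}a_{ij}\int_{\mathbb R}\Bigl\langle u_i(t),\int_{t-\tau_{ij}(t)}^tu_j(t')\,dt'\Bigr\rangle dt .
$$

**Lemma 1.** Let $A$ be symmetric and nonnegative with zero diagonal, and let $u\in L_2(\mathbb R;\mathbb C^N)$. Then $J(u)\le h\gamma\|u\|^2$, where

- $\gamma=\beta(A)$ for constant delays in $[0,h]$, which need not be symmetric;
- $\gamma=\min\{\rho(A),\frac43\beta(A)\}$ for measurable delays in $[0,h]$.

**Proposition 1.** Let Assumptions 1–3 hold and the graph be reversible. If $c\bar kh\gamma<1$, with $\gamma$ given by the formulas of Lemma 1, then the loop is GAS.

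*Proof:* The first part is the energy argument of [8]–[10], with Lemma 1 in place of the link-by-link estimate. Let $P_i=k_i(\mu_i^2+\vartheta_i^2/b)$. Since $\psi\ge1/2$ implies $bv_{ri}^2\le k_i^2$, (2) gives

$$
\langle s_i,\dot e_i\rangle+\vartheta_i\dot\vartheta_i/b=-P_i,\qquad|\dot e_i|^2\le\bar kP_i. \tag{5}
$$

Call a signal *small* if its $L_2$ norm is at most $CE_0$, where $C$ may depend on an upper bound for $E_0$. It suffices to show that $e,\dot e,\vartheta,\dot\vartheta$ are small, because $f,\dot f\in L_2[0,\infty)$ implies $f\to0$ and $\sup|f|^2\le2\|f\|\|\dot f\|$. On $[0,h]$, these signals are $O(E_0)$ by Gronwall's inequality.

Order the components so that each receives data only from itself and from earlier ones. Fix one, $\mathcal V$, and assume the claim for the earlier ones.

*Energy.* For $T>h$, let $u=\dot e$ on $[h,T]$ and $u=0$ elsewhere. On $[h,T]$,

$$
s_i=(Ke)_i+c\sum_{j\in\mathcal V}a_{ij}\int_{t-\tau_{ij}}^tu_j+r_i . \tag{6}
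$$

Here $r_i$ does not depend on $T$. It collects the integrals of $\dot e_j$ over times before $h$, which vanish for $t\ge2h$, and the delayed errors of earlier components. Since $|e_j(t-\tau_{ij})|\le|e_j(t)|+\int_{t-h}^t|\dot e_j|$, the signal $r$ is small. Let

$$
V=\sum_{i\in\mathcal V}\frac{\pi_i}2\Bigl[\langle e_i,(Ke)_i\rangle+\frac{\vartheta_i^2}b\Bigr],\qquad X^2=\int_h^T\sum_{i\in\mathcal V}\pi_iP_i\,dt .
$$

Integrate $\dot V$ using (5) and (6). Apply Lemma 1 to the symmetric weights $\sqrt{\pi_i/\pi_j}\,a_{ij}$ and the signals $\sqrt{\pi_i}\,u_i$. This diagonal similarity preserves $\beta$ and $\rho$, so

$$
V(T)+(1-c\bar kh\gamma)X^2\le V(h)+CE_0X .
$$

Hence $X$, $|e(T)|$ and $|\vartheta(T)|$ are $O(E_0)$, uniformly in $T$. Thus $\mu$, $\vartheta$ and $\dot e$ are small, and by (6) so is $s-Ke$.

*Lateral errors.* Let $\tilde\mu_i+\jmath\tilde\nu_i=\mathrm e^{-\jmath\theta_{ri}}(Ke)_i$. This differs from $\mu_i+\jmath\nu_i$ by at most $|\vartheta_i||(Ke)_i|+|s_i-(Ke)_i|$, which is small. Therefore $\tilde\mu_i$ is small, and so is

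$$
\dot{\tilde\nu}_i=-\omega_{ri}\tilde\mu_i+\operatorname{Im}\bigl(\mathrm e^{-\jmath\theta_{ri}}(K\dot e)_i\bigr).
$$

As $|1-\operatorname{sinc}\vartheta|\le|\vartheta|$ and $\tilde\nu_i$ is bounded, (2) gives $\dot\vartheta_i=-bv_{ri}\tilde\nu_i+f_i$ with $f_i$ small. Integrating $\frac d{dt}(\tilde\nu_i\vartheta_i)$ yields

$$
bv_{\min}\int_h^T\tilde\nu_i^2\le CE_0^2+\|f_i\|\Bigl(\int_h^T\tilde\nu_i^2\Bigr)^{1/2}.
$$

So $\tilde\nu_i$ is small, and with it $Ke$, $e$ and $\dot\vartheta$. ∎

### C. Locked Headings

The divergent solutions use references with

$$
v_{ri}=v,\qquad\theta_{ri}=\omega t+\varphi_i,\qquad k_i=k:=\bar k. \tag{7}
$$

The last condition determines $v$ from $\omega$, and Assumption 1 holds for small $|\omega|$. It suffices to produce divergence in one component: the vehicles upstream of it are started without errors and remain so.

Fix a component and constant delays. Let $q_i=\mathrm e^{-\jmath\theta_{ri}}e_i$ and $\sigma_i=\mathrm e^{-\jmath\theta_{ri}}s_i$. Then $\mu_i+\jmath\nu_i=\mathrm e^{\jmath\vartheta_i}\sigma_i$, and (1), (2) give

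$$
\begin{aligned}
\sigma_i&=(1+cd_i)q_i-c\sum_ja_{ij}\mathrm e^{\jmath(\varphi_j-\varphi_i-\omega\tau_{ij})}q_j(t-\tau_{ij}),\\
\dot q_i&=-\jmath\omega q_i-k\operatorname{Re}\sigma_i+g_i,
\end{aligned}\tag{8}
$$

where

$$
g_i=\jmath\,\mathrm e^{-\jmath\vartheta_i}(v+k\bar\sigma_i)\sin\vartheta_i. \tag{9}
$$

The *locked system* is (8) with $g=0$. It is a real-linear, time-invariant system that describes vehicles whose heading errors are held at $\pm\pi$. A *locking mode* is a solution $q=\mathrm e^{\lambda t}q^*$, $\sigma=\mathrm e^{\lambda t}\sigma^*$ of the locked system with $\lambda>0$ and $\operatorname{Im}\sigma_i^*\ne0$ for all $i$.

**Lemma 2.** Suppose that a locking mode exists and that either

(a) $\lambda$ is a simple characteristic root of the locked system, and all other roots have smaller real parts; or

(b) all delays are zero.

Then (2) has a solution with $|e(t)|\ge C\mathrm e^{\lambda t}$ for some $C>0$. In case (a), this holds on a nonempty open set of initial data of the component.

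Along these solutions $|\vartheta_i|<\pi$ in the component, so wrapping the heading errors does not remove them.

### D. Divergence Beyond the Margin

**Proposition 2.** Let Assumption 2 hold, let the graph be reversible, and let $c\bar kh\beta(A)>1$. There are $\tau\le h$ and constant delays $\tau_{ij}=\tau_{ji}\in\{0,\tau\}$ such that, for all sufficiently small $\omega>0$, the loop with references (7) and $\varphi_i=0$ has an exponentially divergent solution. If the graph is strongly connected, divergence occurs on an open set of initial data.

*Proof:* Fix a component, with $n$ vertices, on which $\beta=\beta(A)$ is attained. Scaling $q_i$ by $\sqrt{\pi_i}$ preserves the roots and the locking modes of the locked system. We may therefore take $A$ symmetric and $K$ positive definite.

*The optimal cut.* Let $S$ and a unit vector $r\ge0$ jointly maximize $r^\top A_Sr$, and let $B=A_S$. Then $Br=\beta r$. Moving vertex $i$ across the cut changes the value by

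$$
2r_i\bigl[((A-B)r)_i-(Br)_i\bigr]\le0. \tag{10}
$$

If $r_i=0$, then $r$ is a maximizer, and hence an eigenvector, for both cuts. The $i$th rows of the two eigenvalue equations add up to $(Ar)_i=0$. Thus $r$ vanishes at all neighbors of $i$, and by connectedness everywhere, which is impossible.

So every nonnegative Perron vector of $B$ is positive, and $B$ is irreducible. Let $x_i=r_i$ on $S$ and $x_i=-r_i$ elsewhere. As $B$ is bipartite, its smallest eigenvalue $-\beta$ is simple, with eigenvector $x$. By (10),

$$
\operatorname{sgn}(x_i)(Kx)_i=(1+cd_i)r_i+c(Br)_i-c((A-B)r)_i>0. \tag{11}
$$

*The characteristic roots.* Put the delay $\tau$ on the links of $B$ and no delay elsewhere. With $q=\xi+\jmath\eta$, the locked system is $\dot\xi=\omega\eta-k\operatorname{Re}\sigma$, $\dot\eta=-\omega\xi$, where

$$
\sigma=(K+cB)q-c\,\mathrm e^{-\jmath\omega\tau}Bq(t-\tau).
$$

Eliminating $\xi$ gives the characteristic function $\det\Xi_\omega(z)$, with

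$$
\Xi_\omega(z)=(z^2+\omega^2)I+kz(K+cB)-kc\,\mathrm e^{-z\tau}(z\cos\omega\tau-\omega\sin\omega\tau)B. \tag{12}
$$

For $|\omega|\le1$, the roots with $\operatorname{Re}z\ge0$ are uniformly bounded, because $z^2$ dominates there. Moreover,

$$
\Xi_0(z)=z\bigl[zI+k(K+cB-c\,\mathrm e^{-z\tau}B)\bigr].
$$

For $\operatorname{Re}z\ge0$, the bracket is nonsingular, since it was strictly diagonally dominant before the scaling. By Hurwitz's theorem, exactly $n$ roots tend to zero as $\omega\to0$, and all others eventually have negative real parts. Locally uniformly in $\zeta$,

$$
\omega^{-2}\Xi_\omega(\omega^2\zeta)\to I+kc\tau B+k\zeta K. \tag{13}
$$

Hence the $n$ small roots are $\omega^2(\zeta_m+o(1))$, where $\zeta_1\ge\dots\ge\zeta_n$ are the eigenvalues of the symmetric definite pencil in (13).

*The locking mode.* At $\tau=1/(kc\beta)$, the matrix $I+kc\tau B$ is positive semidefinite, and its kernel is spanned by $x$. So $\zeta_1=0$ is simple. Fix $\tau\le h$ slightly above this value. Then $\zeta_1$ is still simple, and it is positive because $x^\top(I+kc\tau B)x<0$. Its eigenvector $x_\tau$ is close to $x$, so $Kx_\tau$ has no zero entry by (11).

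For small $\omega>0$, the root $\lambda=\omega^2(\zeta_1+o(1))$ is simple and strictly dominant. It is real by conjugate symmetry, and positive. As $\omega\to0$, its normalized eigenvector satisfies $\eta\to x_\tau$ and $\xi=-\lambda\eta/\omega\to0$, so $\sigma^*\to\jmath Kx_\tau$. It is thus a locking mode, and Lemma 2(a) applies. ∎

### E. Irreversible Graphs

**Lemma 3.** On a component that is not reversible, there is a real diagonal matrix $Y_0$ such that $K^{-1}Y_0$ has a nonreal eigenvalue.

**Proposition 3.** Let Assumption 2 hold and the graph not be reversible. There are references (7), with $|\omega|$ arbitrarily small, and initial poses for which the delay-free loop diverges exponentially.

*Proof:* Fix an irreversible component and $\omega_0>0$. Nonreal eigenvalues of a real matrix occur in conjugate pairs, so $\jmath K^{-1}Y_0$ has an eigenvalue with positive real part. Take $Y=\operatorname{diag}(y_i)=Y_0/\epsilon$ with $\epsilon>0$ small. Then $K^{-1}(\jmath Y-I/k)$ has an eigenvalue $1/z$ with $\operatorname{Re}z>0$ and $|z|<\omega_0$. This persists on an open set of real vectors $y$. The eigenvector $x$ satisfies

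$$
(Kx)_i=z(\jmath y_i-1/k)x_i. \tag{14}
$$

We claim that $y$ can be chosen in this open set with all $x_i$ and $y_i$ nonzero. Suppose that the support $S$ of $x$ is a proper subset of the component. By strong connectivity, some row $i\notin S$ of $K$ does not vanish on $S$. By (14), $\sum_{l\in S}K_{il}x_l=0$, so $x$ lies in a fixed hyperplane of $\mathbb C^S$, and $|S|\ge2$.

The $|S|$ numbers $\jmath y_l-1/k=(Kx)_l/(zx_l)$, $l\in S$, do not change when $x$ is scaled. They are therefore rational functions of $|S|-1$ parameters, and they satisfy a nontrivial polynomial equation that depends only on $K$, $S$ and $i$. Finitely many such equations, together with $\prod_ly_l=0$, cannot cover an open set of real $y$. This proves the claim.

Write $z=\lambda+\jmath\omega$, and choose $\varphi_i=\arg(zx_i)$ and $q_i^*=\mathrm e^{-\jmath\varphi_i}x_i$. By (8) and (14),

$$
\sigma_i^*=(\jmath y_i-1/k)|zx_i|,\qquad(\lambda+\jmath\omega)q_i^*=|zx_i|=-k\operatorname{Re}\sigma_i^* .
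$$

This is a locking mode, and Lemma 2(b) applies. ∎

## IV. EXAMPLES

*Undirected graphs:* For unit weights, Theorem 1 gives the following values.

| Graph | Largest degree | $\beta(A)=1/(c\bar kh_{\rm c})$ |
|---|---|---|
| Complete | $N-1$ | $\sqrt{\lfloor N/2\rfloor\lceil N/2\rceil}$ |
| Star | $N-1$ | $\sqrt{N-1}$ |
| Ring, $N$ even | $2$ | $2$ |
| Ring, $N$ odd | $2$ | $2\cos(\pi/(N+1))$ |

*The tuned coupling of [1]:* Take the complete graph of three with $c=0.5$, $\psi=0.7$ and $b=3\,\mathrm m^{-2}$. Its linearization about a straight reference is stable for every uniform delay. For $\bar k=1.5\,\mathrm s^{-1}$, which admits speeds up to about $0.62\,$m/s, (4) gives $h_{\rm c}\approx0.94\,$s and $h_{\rm v}>0.70\,$s. The divergent solutions need large errors and unbounded speed commands, so they do not explain the failures that [1] attributes to drive saturation.

*Directed rings:* Here the delay-free divergence occurs on an open set of initial poses. Let $N\ge3$, $a_{i,i+1}=1$ with indices modulo $N$, $\alpha=2\pi/N$ and $\varphi_i=i\alpha$. The references may be evenly spaced on one circular track, with each vehicle listening to the one ahead. The characteristic polynomial of the locked system is the product, over $\zeta^N=1$, of

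$$
z^2+\omega^2+k(1+c)z-kc\zeta(z\cos\alpha+\omega\sin\alpha).
$$

For small $\omega>0$, each factor has one stable root and one root $\omega(f(\zeta)+o(1))$, where

$$
f(\zeta)=\frac{c\zeta\sin\alpha}{1+c-c\zeta\cos\alpha}.
$$

This real Möbius map sends the unit circle to the circle with diameter $[f(-1),f(1)]$, and $f(1)>0$. So $\zeta=1$ gives a simple, dominant root $\lambda>0$. For its mode, $|\sigma_i^*|\ge|q_i^*|>0$, whereas $|\operatorname{Re}\sigma_i^*|=O(\omega)|q_i^*|$. Lemma 2(a) thus applies for every $c>0$ on every sufficiently large track.

*Tight curves:* The threshold of [1] can also fail for small errors. On an undirected $d$-regular graph with a uniform delay, linearize the loop at zero error on references with $\theta_{ri}=\omega t$ and speed $v$. Let $v\to0$ with $\omega>0$ fixed, so that $k\to2\psi\omega$. The characteristic function of the mode with equal errors tends to

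$$
(z+k)\bigl[z^2+\omega^2+k(1+cd)z-kcd\,\mathrm e^{-z\tau}(z\cos\omega\tau-\omega\sin\omega\tau)\bigr].
$$

For $\omega\tau=3\pi/2$, its value at $z=0$ is $k\omega^2(1-2\psi cd)$. If $cd>1/(2\psi)$, there is therefore a positive real root on all sufficiently tight circles. For $\psi=0.7$, this bound is about $0.71$, against $2.38$ on straight references.

## V. CONCLUSIONS

For the unsaturated direct coupling with $\psi\ge1/2$ on a fixed graph, reversibility decides whether the global delay margin is positive. A spectral maximum cut gives its value for constant delays. On a graph with a directed cycle, no positive gain provides the delay-independent global convergence of the cascade in [1].

For time-varying delays on reversible graphs that are not bipartite, the margin is determined only up to a factor of $4/3$, and whether $h_{\rm v}=h_{\rm c}$ there remains open. Input limits, switching graphs and $\psi<1/2$ are not covered.

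## APPENDIX

### A. Proof of Lemma 1

Write $\beta=\beta(A)$. Since $J$ splits into real and imaginary parts, we may take $u$ real. The Cauchy–Schwarz inequality gives $J\le h\sum a_{ij}\|u_i\|\|u_j\|\le h\rho(A)\|u\|^2$.

*A static inequality.* For vectors $p,n\ge0$,

$$
2p^\top An\le\beta|p+n|^2. \tag{15}
$$

This is a weighted form of the classical random-cut argument [17]. Let $r=p+n$, and put each $i$ into $S$ independently with probability $p_i/r_i$ (arbitrarily if $r_i=0$). The expectation of $r^\top A_Sr$ is $2p^\top An$, and every outcome is at most $\beta|r|^2$. Taking $p=n$ to be a Perron vector shows that $\rho(A)\le2\beta$.

*Measurable delays.* Define

$$
\mathcal Mf(t)=\frac1h\int_{t-h/2}^{t+h/2}f,\qquad\mathcal Ef(t)=\frac{f(t-h/2)+f(t+h/2)}2 .
$$

These operators are self-adjoint, commute and preserve nonnegativity. Their product is the average over $[t-h,t+h]$. At frequency $\Omega$, their multipliers are $\operatorname{sinc}\chi$ and $\cos\chi$, with $\chi=|\Omega|h/2$.

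Use $-u_i(t)u_j(t')\le u_i^+(t)u_j^-(t')+u_i^-(t)u_j^+(t')$, and extend the inner integral in $J$ to $[t-h,t]$. With $(\cdot,\cdot)$ the $L_2$ inner product, the symmetry of $A$ gives

$$
J\le2h(u^+,A\mathcal E\mathcal Mu^-)=h(\mathcal Eu^+,A\mathcal Mu^-)+h(\mathcal Mu^+,A\mathcal Eu^-).
$$

Apply (15) to both terms at each time, and then the parallelogram law:

$$
J\le\frac{h\beta}4\Bigl[\|(\mathcal E+\mathcal M)(u^++u^-)\|^2+\|(\mathcal E-\mathcal M)u\|^2\Bigr]. \tag{16}
$$

The first term in the bracket is at most $4\|u\|^2$. The second is at most $\frac43\|u\|^2$, because

$$
|\cos\chi-\operatorname{sinc}\chi|\le\min\bigl\{\chi^2/3,\ \sqrt{1+\chi^{-2}}\bigr\}\le\sqrt{4/3}.
$$

Hence $J\le\frac43h\beta\|u\|^2$.

*Constant delays.* By Parseval's identity, it suffices to prove, for $\Omega\ne0$ and $x\in\mathbb C^N$, that

$$
\hat J:=-\operatorname{Re}\sum_{i,j}a_{ij}\bar x_ix_j\int_0^{\tau_{ij}}\mathrm e^{-\jmath\Omega t}dt\le h\beta|x|^2 .
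$$

Let $\chi\ge1$. Averaging the terms $(i,j)$ and $(j,i)$ replaces the integral by $\frac12\int_{-\tau_{ji}}^{\tau_{ij}}\mathrm e^{-\jmath\Omega t}dt$, whose modulus is at most $1/|\Omega|\le h/2$. So $\hat J\le\frac h2\rho(A)|x|^2\le h\beta|x|^2$.

Let $\chi<1$. The derivation of (16) also holds for periodic signals, with means over a period in place of integrals over $\mathbb R$. Apply it to $u=\operatorname{Re}(x\mathrm e^{\jmath\Omega t})$, for which $J=\hat J/2$ and $\|u\|^2=|x|^2/2$.

Since $|\cos t|=\frac2\pi+\frac4{3\pi}\cos2t-\cdots$, each $u_i^++u_i^-$ has the fraction $16/(9\pi^2)>1/6$ of its mean square at frequency $2\Omega$. At that frequency, the multiplier of $\mathcal E+\mathcal M$ has modulus at most $1+\operatorname{sinc}2\chi\le1+\cos\chi$. Also $4-(1+\cos\chi)^2\ge3(1-\cos\chi)$. The first term in the bracket of (16) is therefore at most

$$
\bigl[4-\tfrac12(1-\cos\chi)\bigr]\|u\|^2 .
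$$

As $\frac12<\cos\chi\le\operatorname{sinc}\chi\le1$, the second term is at most $(1-\cos\chi)^2\|u\|^2\le\frac12(1-\cos\chi)\|u\|^2$. The two add up to at most $4\|u\|^2$, which gives $\hat J\le h\beta|x|^2$. ∎

### B. Proof of Lemma 2

Let $3m=\min_i|\operatorname{Im}\sigma_i^*|$ and $\varrho(t)=R\mathrm e^{\lambda t}$, with $R\ge1$ to be chosen large. By (8), there is $\epsilon\in(0,|q^*|/2)$, independent of $R$ and $T$, such that

$$
|q-\varrho q^*|\le\epsilon\varrho\quad\text{on }[-h,T] \tag{17}
$$

implies $|\sigma_i-\varrho\sigma_i^*|\le m\varrho$ on $[0,T]$. It suffices to find solutions that satisfy (17) for all $T$.

*The lock.* Let $q$ be any continuous function that satisfies (17), and let $\vartheta_i$ solve the second equation of (2) with $\nu_i=\operatorname{Im}(\mathrm e^{\jmath\vartheta_i}\sigma_i)$. That equation is invariant under $(\vartheta_i,\sigma_i)\mapsto(-\vartheta_i,\bar\sigma_i)$, so we may assume $\operatorname{Im}\sigma_i^*>0$. Then $\delta=\pi-\vartheta_i$ obeys

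$$
\dot\delta=k(\pi-\delta)-bv\,\frac{\sin\delta}{\pi-\delta}\operatorname{Im}(\mathrm e^{-\jmath\delta}\sigma_i).
$$

Let $C_0=2k\pi^2/(bvm)$. At $\delta=0$, we have $\dot\delta=k\pi>0$. At $\delta=C_0/\varrho$ and for large $R$, we have $\operatorname{Im}(\mathrm e^{-\jmath\delta}\sigma_i)\ge2m\varrho-\delta|\sigma_i|\ge m\varrho$ and $\sin\delta/(\pi-\delta)\ge\delta/\pi$. There,

$$
\dot\delta\le-k\pi<-\lambda C_0/\varrho=\tfrac d{dt}(C_0/\varrho).
$$

So $0<\delta<C_0/\varrho$ on $[0,T]$ if this holds at $t=0$. Choose the initial headings accordingly. By (9), $|g_i|\le(C_0/\varrho)(v+k|\sigma_i|)$. Hence $|g|\le C_1$ on $[0,T]$, with $C_1$ independent of $R$ and $T$.

*Case (a).* If a linear retarded equation has a simple, strictly dominant root $\lambda$, then its solution operator and its fundamental solution are bounded by $M\mathrm e^{\lambda t}$ for some $M$ [18, Ch. 7]. As long as (17) holds, variation of constants gives

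$$
|q(t)-\varrho(t)q^*|\le M\mathrm e^{\lambda t}\Bigl(\max_{[-h,0]}|q-\varrho q^*|+C_1/\lambda\Bigr).
$$

Take $R\ge4MC_1/(\lambda\epsilon)$, and any initial function for which the maximum is less than $\epsilon R\min\{\mathrm e^{-\lambda h},1/(4M)\}$. The right-hand side is then at most $\epsilon\varrho(t)/2$, so (17) never fails. All conditions on the initial data are open.

*Case (b).* Take $h=0$, and write (8) as $\dot q=Fq+g$ over the reals. Let $Q$ be the spectral projection of $F$ for the eigenvalues with positive real part. Let $\mathcal G$ be the set of continuous $g$ on $[0,\infty)$ with $|g|\le C_1$. It is convex and closed under locally uniform convergence. For $g\in\mathcal G$,

$$
q(t)=\varrho(t)q^*+\int_0^t\mathrm e^{F(t-t')}(I-Q)g(t')\,dt'-\int_t^\infty\mathrm e^{F(t-t')}Qg(t')\,dt'
$$

solves $\dot q=Fq+g$. The first integral grows at most polynomially and the second is bounded, uniformly in $g$ and $R$. For large $R$, (17) therefore holds for all $T$.

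Solve the heading equations for this $q$ from fixed initial headings as above, and let $\mathcal Tg$ be the right-hand side of (9). The lock shows that $\mathcal T$ maps $\mathcal G$ into itself. It is continuous by dominated convergence and continuous dependence. Its image is equi-Lipschitz on bounded intervals and hence relatively compact. The Schauder–Tychonoff theorem gives a fixed point, which is the required solution of (2). ∎

### C. Proof of Lemma 3

The matrix $K$ is irreducible and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Hence all entries of $G=K^{-1}$ are positive. For distinct $i,j,l$, the number $G_{jl}-G_{ji}G_{il}/G_{ii}$ is an entry of the inverse of $K$ with row and column $i$ deleted, and that inverse is nonnegative. This is the known path product inequality [19],

$$
G_{ji}G_{il}/G_{jl}\le G_{ii}. \tag{18}
$$

Suppose that $G_{ij}G_{jl}G_{li}=G_{il}G_{lj}G_{ji}$ for all triples. With $\pi_i=G_{1i}/G_{i1}$, the matrix $\operatorname{diag}(\pi_i)G$ is then symmetric, and so is $\operatorname{diag}(\pi_i)K$. This contradicts irreversibility. After relabeling, therefore,

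$$
w:=G_{12}G_{23}G_{31}\ne w':=G_{13}G_{32}G_{21}.
$$

Define $u_1,u_2,u_3>0$ by $u_iu_j=\sqrt{G_{ij}G_{ji}}$ for $i\ne j$. Then

$$
u_1^4=\frac{G_{21}G_{13}}{G_{23}}\cdot\frac{G_{31}G_{12}}{G_{32}} .
$$

By (18), both factors are at most $G_{11}$, and their ratio is $w'/w\ne1$. Thus $u_1^2<G_{11}$, and likewise for the indices $2$ and $3$. So $\Delta=\operatorname{diag}(G_{ii}-u_i^2)_{i\le3}$ is positive definite.

Let $G_3$ be the leading $3\times3$ block of $G$. The matrices $G_3-\zeta\Delta$ and $(1-\zeta)\Delta+uu^\top$ have the same diagonal and the same products of opposite entries. Their determinants differ only in the two cyclic terms, so

$$
\det(G_3-\zeta\Delta)=\det\Delta\,(1-\zeta)^2(\zeta_0-\zeta)+\bigl(\sqrt w-\sqrt{w'}\bigr)^2,
$$

where $\zeta_0=1+u^\top\Delta^{-1}u>1$. This cubic is positive for $\zeta\le\zeta_0$ and has a negative derivative for $\zeta>\zeta_0$. It thus has one simple real root and two nonreal roots. These are eigenvalues of $G_3\Delta^{-1}$, and hence of the block triangular matrix $GY_0$ with $Y_0=\operatorname{diag}(\Delta^{-1},0)$. ∎
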